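\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\DeclareMathOperator{\oD}{D}
\DeclareMathOperator{\oE}{E}
\DeclareMathOperator{\oP}{P}
\newcommand{\scrit}{\sigma_{\textnormal{crit}}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{Asymptotically Minimax Online Forgery and Suppression of Correlated Ratings for Perfect Profile Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of a recommendation system can disguise their interests by forging some ratings and suppressing others. The best way to do so is known when the attacker only examines a histogram. Actual ratings are correlated, however, and each must be released or withheld before the next is known. In this paper we ask what it costs to give the entire released stream the distribution of independent ratings drawn at a common multiple of the population's rates, so that no test can tell one user from another.

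We assume that the mechanism knows the joint distribution of the user's ratings and that the user is as active as the population's average. The only condition on the dependence is that every set of $j$ ratings be at most $\kappa^j$ times as likely as under the independent population model. For fixed $\kappa$ and forgery rate $\rho\to\infty$, we prove that the least suppression rate that online mechanisms can guarantee to all such users is $(\kappa-1+o(1))/(2\rho\ln\rho)$. An explicit mechanism attains this rate with one prediction per step. The matching lower bound holds even for users who, given their history in advance, could be hidden at forgery rate $\kappa-1$ with no suppression at all.
\end{abstract}

\begin{IEEEkeywords}
Information privacy, user profiling, data perturbation, online mechanisms, spread measures, stochastic domination.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:Intro}
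\noindent
A recommendation system learns about its users from the items they choose to rate. A user who does not wish to be profiled, and who trusts no intermediary, has two simple defenses: to submit ratings that are not genuine, and to withhold some that are. Both degrade the service, so it matters how little of each is enough.

Parra-Arnau, Rebollo-Monedero and Forn\'e~\cite{PRF} answered this question for a profile modeled as a histogram $q$, which is to resemble the population's histogram $p$. They found the optimal strategies in closed form, together with the critical region of forgery and suppression rates in which the two histograms can be made equal. In particular, forgery alone suffices once its rate reaches $\max_i q_i/p_i-1$.

Two features of real rating histories lie outside that model. The first is correlation. A user may rate every item with the usual frequency and still be recognizable from the items rated \emph{together}. Small combinations of ratings are what identified the subscribers in the Netflix data~\cite{NS}, and an attacker who knows the defense can use correlations to discard the forged ratings. The second is time. Ratings are submitted as they occur, so today's dummies must be chosen without knowing what they will have to conceal tomorrow. We are thus led to ask whether forgery and suppression can defeat every statistical test in real time, and at what price.

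\subsection{Contribution and Plan of this Paper}
\noindent
We model a profile as a distribution over entire rating histories, known to the user's mechanism and with the same mean activity as the population. The released history must consist of exactly independent ratings, at a common multiple of the population's rates. We call a profile $\kappa$-\emph{spread} if each set of $j$ ratings is at most $\kappa^j$ times as likely as under independent ratings at the population's rates. This condition is necessary for hiding the user by forgery alone at rate $\kappa-1$, even with the history known in advance. For independent ratings it reduces to the condition of~\cite{PRF} recalled above.

Our main result, Theorem~\ref{thm:Main}, determines the worst-case boundary of the critical region at high forgery rates. For fixed $\kappa$ and forgery rate $\rho\to\infty$, the least suppression rate that online mechanisms can guarantee to every $\kappa$-spread user is
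$$\sigma=\frac{\kappa-1+o(1)}{2\rho\ln\rho}.$$
No stationarity, mixing or sign of the correlations is assumed, and the guarantee depends neither on the number of items nor on the length of the history. The mechanism that attains it is explicit. It first adds dummies blindly, and then corrects the result so as to cancel whatever could be predicted from its past.

The lower bound persists for users who need no suppression offline. Consequently, for $\kappa>1$ no forgery rate protects all these users in real time by itself, and the two techniques have to be combined.

Sec.~\ref{sec:Art} reviews related work. Sec.~\ref{sec:Model} describes the model and the mechanism, and formulates the trade-off. Sec.~\ref{sec:Theory} contains the analysis and a numerical example. Sec.~\ref{sec:Conclusion} concludes.

\section{State of the Art}
\label{sec:Art}
\noindent
The relevant work comes from two areas, the perturbation of user profiles and the comparison of dependent random sets with independent ones.

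In the former, \cite{RF}~optimizes the forgery of queries and \cite{PRF}~adds suppression, in both cases at the level of histograms. The analysis of~\cite{BTD} shows that several dummy-based schemes fail against an attacker who knows how they operate. Such an attacker is assumed in~\cite{Sal}, where a perturbation of the whole rating vector is computed by convex optimization, and in~\cite{Tak}, which studies the matching of obfuscated traces under independent and Markov models.

In the latter area, spread measures were studied by Talagrand~\cite{Tal} and are central to the proof of the fractional Kahn--Kalai conjecture~\cite{FKNP}. The results closest to ours are recent. Li~\cite{Li} established a coupling theorem between spread and product measures. With Li's method, Fang and Wang~\cite{FW} proved Talagrand's conjecture that a randomly thinned spread set is stochastically dominated by a product measure; see also~\cite{PT}. In our terms, these results show that a spread user can be hidden by some combination of forgery and suppression. They place no causality requirement on the coupling, which may use the entire history.

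Couplings that must respect an order of arrival are the subject of causal optimal transport~\cite{BBLZ}. The usual way to build one is to bound the probability of each event given the past. For stationary downward FKG sequences, this gives the optimal dominated product measure, but the equivalence fails for general processes~\cite{LS}. To our knowledge, the price of causality for general spread measures has not been determined, even in order of magnitude.

Our proofs use several known ideas. Deleting and adding events according to their conditional intensity is called super-thinning in statistics~\cite{CSV}. Perturbing a process independently, in order to control its conditional probabilities, is a device of Liggett, Schonmann and Stacey~\cite{LSS}. Planting a spread set in independent noise and bounding the likelihood ratio is the approach of Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ}, and our Lemma~\ref{lem:Moments} extends their computation to higher moments. Identity~\eqref{eq:Derivative} is a version of the dark-current derivative of Guo, Shamai and Verd\'u~\cite{GSV}. Together, these ideas give a suppression rate of order $1/\rho$. The logarithmic factor, the constant and the converse require the further arguments developed here.

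\section{Privacy Protection via Online Forgery and Suppression}
\label{sec:Model}
\noindent
In this section we specify the user, the attacker and the privacy requirement. We then describe our mechanism and define the quantity to be studied. Logarithms are natural, and sets are identified with their indicator vectors. For a vector $v$ and a set $A$ we write $v^A=\prod_{i\in A}v_i$ and $v(A)=\sum_{i\in A}v_i$.

\subsection{User Profile and Adversary Model}
\noindent
There are $n$ \emph{slots}, numbered chronologically. A slot is an opportunity to rate a given item at a given time. The user's \emph{history} is the random set $X\subseteq\{1,\dots,n\}$ of slots with a genuine rating, and the \emph{profile} is the distribution of $X$. As in~\cite{PRF}, scores are not modeled. Let $q_i=\oP(i\in X)$, and let $p_i>0$ be the population's rate in slot $i$. In place of the normalization of histograms, we assume that
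\begin{equation}\label{eq:Activity}
\ell:=\oE|X|=\sum_i p_i .
\end{equation}

A \emph{mechanism} is a randomized map from $X$ to a released set $Y$, and may depend on the profile. It is \emph{online} if each $Y_i$ is a function of $X_1,\dots,X_i$ and of private randomness independent of the user. The forgery rate and the suppression rate are
$$\rho=\frac{\oE|Y\setminus X|}{\ell},\qquad \sigma=\frac{\oE|X\setminus Y|}{\ell}.$$
The attacker observes all of $Y$, knows the candidate profiles and their mechanisms, and has unlimited computing power.

\subsection{Perfect Privacy and Spread Profiles}
\label{sec:Spread}
\noindent
Fix a \emph{level} $\Lambda>0$ such that $t_i:=\Lambda p_i\leqslant1$ for all $i$. The \emph{cover} is the distribution under which the slots are rated independently with probabilities $t_i$. A mechanism is \emph{perfectly private at level} $\Lambda$ if $Y$ is distributed as the cover. All users who adopt the same level then produce the same distribution, so the attacker learns nothing about which profile is behind $Y$. What is protected is the profile, and not the realized history, most of which is released on purpose. Counting ratings gives
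$$\Lambda=1+\rho-\sigma,$$
which is the normalizing factor of~\cite{PRF}. In particular, $|\Lambda-\rho|\leqslant1$.

We say that a profile is $\kappa$-\emph{spread} if
\begin{equation}\label{eq:Spread}
\oP(A\subseteq X)\leqslant\kappa^{|A|}p^A\quad\text{for every set } A.
\end{equation}
By~\eqref{eq:Activity}, $\kappa\geqslant1$. Suppose that some mechanism, online or not, is perfectly private at level $\kappa$ with $\sigma=0$, and thus with $\rho=\kappa-1$. Then $X\subseteq Y$, and \eqref{eq:Spread}~follows. For independent ratings, \eqref{eq:Spread}~says that $\kappa\geqslant\max_iq_i/p_i$.

\subsection{Padding and Correction}
\label{sec:Mechanism}
\noindent
Our mechanism has parameters $\nu_1,\dots,\nu_n\geqslant0$. It keeps an internal, integer-valued \emph{padded stream} $Z$, and does the following in slot $i$.
\begin{enumerate}
\item \emph{Prediction.} Compute $a_i=\oP(X_i=1\mid Z_1,\dots,Z_{i-1})$ and $\zeta_i=1-(1-a_i)e^{-\nu_i}$.
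\item \emph{Padding.} Draw an independent Poisson variable $N_i$ of mean $\nu_i$, and set $Z_i=X_i+N_i$.
\item \emph{Correction.} If $Z_i\geqslant1$, release a rating with probability $\min\{1,t_i/\zeta_i\}$. If $Z_i=0$, release one with probability $(t_i-\zeta_i)_+/(1-\zeta_i)$. A fresh coin is used each time.
\end{enumerate}
Here $\zeta_i$ is the probability that $Z_i\geqslant1$ given the past of $Z$, and
\begin{equation}\label{eq:Zeta}
\zeta_i\leqslant a_i+\nu_i .
\end{equation}
The profile enters only through the prediction. For a hidden Markov profile, the forward recursion computes it with a number of operations per slot that is quadratic in the number of states. For independent ratings and $\nu=0$ we obtain $\sigma=\sum_i(q_i-\Lambda p_i)_+/\ell$, which is the boundary of the critical region of~\cite{PRF}.

\subsection{Formulation of the Trade-Off}
\noindent
We define the \emph{critical suppression rate} as
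\begin{equation}\label{eq:Crit}
\scrit(\Lambda,\kappa)=\sup_{n,\,p,\,X}\ \inf_{\text{mechanisms}}\ \sigma .
\end{equation}
The supremum is over all $n$, all $p$ with $\Lambda p_i\leqslant 1$, and all $\kappa$-spread profiles satisfying~\eqref{eq:Activity}. The infimum is over the online mechanisms that are perfectly private at level $\Lambda$.

\section{Optimal Online Forgery and Suppression}
\label{sec:Theory}
\noindent
This section determines the behavior of~\eqref{eq:Crit} as $\Lambda\to\infty$. We first bound what the padded stream reveals, and deduce the performance of our mechanism. We then construct users for whom no online mechanism does better.

We shall repeatedly use the variational inequality for the Kullback--Leibler divergence~\cite[Sec.~4.9]{BLM},
\begin{equation}\label{eq:DV}
\oD(P\,\|\,P')\geqslant\oE_P f-\ln\oE_{P'}e^{f},
\end{equation}
in which $f$ may equal $-\infty$ outside the support of $P$. Suppose that $P$ is a distribution on the nonnegative integers with mean $\nu+a$, where $\nu>0$ and $a\geqslant0$. Taking $f(z)=z\ln(1+a/\nu)$ and using $\ln(1+x)\geqslant 2x/(2+x)$, we get
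\begin{equation}\label{eq:Shift}
\oD(P\,\|\,\textnormal{Poisson}(\nu))\geqslant(\nu+a)\ln\left(1+\frac a\nu\right)-a\geqslant\frac{a^2}{2\nu+a}.
\end{equation}
All constants implicit in the notation $O(\cdot)$ are absolute.

\subsection{The Padded Stream}
\noindent
Our three lemmas concern a slightly more general setting, in which the amount of padding may vary between slots. Let $X$ be a random subset of a finite set $I$, with $\ell=\oE|X|$. Suppose that
$$\oP(A\subseteq X)\leqslant u^A\quad\text{for all }A\subseteq I,$$
for some positive vector $u$. Given \emph{padding factors} $\lambda_i>0$, put $\nu_i=\lambda_iu_i$. Let $N$ be independent of $X$ and have the product Poisson distribution $\Pi$ with means $\nu_i$, and let $Z=X+N$. Define
$$w(x)=\sum_i\frac{x_i}{\lambda_i},\qquad \bar w=\oE w(X).$$
Since $\Pi(z-S)=\Pi(z)z^S/\nu^S$ for any set $S$,
\begin{equation}\label{eq:Joint}
\oP(X=S,\,Z=z)=\Pi(z)\oP(X=S)\frac{z^S}{\nu^S}.
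\end{equation}
Hence the likelihood ratio of $Z$ with respect to $\Pi$, and the corresponding divergence, are
$$L(z)=\sum_S\oP(X=S)\frac{z^S}{\nu^S},\qquad K=\oE\ln L(Z).$$
The first lemma bounds the moments of some polynomials derived from $L$.

\begin{lemma}[Moments]\label{lem:Moments}
Fix an integer $m\geqslant1$. For $A\subseteq I$, define
$$L_A(z)=\frac1{u^A}\sum_{S\supseteq A}\oP(X=S)\,e^{-(m-1)w(S)}\,\frac{z^{S\setminus A}}{\nu^{S\setminus A}}.$$
Then $\oE\, L_A(x+N)^m\leqslant e^{m\,w(x)}$ for every nonnegative integer vector $x$. In particular, $K\leqslant\bar w$.
\end{lemma}

\begin{IEEEproof}
Let $M_j(x)=\oE\,L_A(x+N)^j$. We show by induction that $M_j(x)\leqslant e^{jw(x)}$ for $j=0,\dots,m$, the case $j=0$ being trivial. In one of the $j$ factors, expand
$$(x+N)^{S\setminus A}=\sum_{D\subseteq S\setminus A}x^DN^C,\qquad C=S\setminus(A\cup D).$$
The Poisson identity $\oE[N^Cf(N)]=\nu^C\oE f(N+C)$ yields
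$$M_j(x)=\frac1{u^A}\sum_{S\supseteq A}\ \sum_{D\subseteq S\setminus A}\oP(X=S)\,e^{-(m-1)w(S)}\,\frac{x^D}{\nu^D}\,M_{j-1}(x+C).$$
By the induction hypothesis, $M_{j-1}(x+C)\leqslant e^{(j-1)w(x)}e^{(m-1)w(S)}$. For fixed $D$, the probabilities of the sets $S\supseteq A\cup D$ add up to at most $u^Au^D$. Therefore
$$M_j(x)\leqslant e^{(j-1)w(x)}\sum_D\frac{x^D}{\lambda^D}=e^{(j-1)w(x)}\prod_i\left(1+\frac{x_i}{\lambda_i}\right)\leqslant e^{jw(x)}.$$
For the last assertion, take $m=1$ and $A=\emptyset$, so that $L_A=L$, and apply Jensen's inequality conditionally on $X$.
\end{IEEEproof}

The case $m=1$ already gives a guarantee that is not asymptotic.

\begin{proposition}[Perfect Privacy]\label{prop:Privacy}
\leavevmode
\begin{enumerate}
\item[(i)] For every profile and every $\nu$, the mechanism of Sec.~\ref{sec:Mechanism} is online and perfectly private at level $\Lambda$, and
\begin{equation}\label{eq:Loss}
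\sigma\ell=\oE\sum_i a_i\left(1-\frac{t_i}{\zeta_i}\right)_+ ,
\end{equation}
where terms with $\zeta_i=0$ vanish.
\item[(ii)] If the profile is $\kappa$-spread and $\nu=t$, then $\sigma\leqslant2\kappa/\Lambda$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The mechanism is online by construction. Given $Z_1,\dots,Z_{i-1}$ and the earlier coins, a rating is released in slot $i$ with probability $\min\{\zeta_i,t_i\}+(t_i-\zeta_i)_+=t_i$. The earlier outputs are functions of these variables, so $Y$ is distributed as the cover. A genuine rating forces $Z_i\geqslant1$, and is then withheld with probability $(1-t_i/\zeta_i)_+$. This proves~(i).

Now take $u=\kappa p$ and a constant padding factor $\lambda$. Given the past of $Z$, the mean of $Z_i$ is $\nu_i+a_i$. The chain rule for divergence, \eqref{eq:Shift} and Lemma~\ref{lem:Moments} give
\begin{equation}\label{eq:Chain}
\oE\sum_i\frac{a_i^2}{2\nu_i+a_i}\leqslant K\leqslant\frac\ell\lambda .
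\end{equation}
If $\nu=t$, then $\lambda=\Lambda/\kappa$. By~\eqref{eq:Zeta}, the $i$th term of~\eqref{eq:Loss} is at most $a_i^2/(\nu_i+a_i)$, and hence at most twice the $i$th term of~\eqref{eq:Chain}. This proves~(ii).
\end{IEEEproof}

\subsection{Leakage of the Padded Stream}
\noindent
When the padding is heavy, the bound $K\leqslant\bar w$ can be improved by a factor of two. To show this, we examine an observer of the entire padded stream. Whenever $Z_i\geqslant1$, let
$$\pi_i=\frac{\oP(i\in X\mid Z)}{Z_i}$$
be the posterior probability that a specified one of the $Z_i$ entries in slot $i$ is genuine. The next lemma says that $\pi_i$ seldom exceeds $1/\lambda_i$ by much. We write $\ln_+=\max\{\ln,0\}$.

\begin{lemma}[Posterior Probabilities]\label{lem:Posterior}
For any integer $m\geqslant1$, any $\gamma\geqslant1$ and any $\delta\in(0,1]$,
$$\oE\sum_{i\in X}\ln_+\frac{\lambda_i\pi_i}{\gamma e^{\delta}}\leqslant\frac{\ell}{m\gamma^m}+\frac{m\bar w}{\delta}.$$
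\end{lemma}

\begin{IEEEproof}
We reveal a random part of the ratings in question, and bound the information so conveyed from both sides. Let
$$G=\{i:Z_i\geqslant1,\ \lambda_i\pi_i>\gamma e^\delta\},$$
which is a function of $Z$. Let $V$ contain each slot with probability $\delta$, independently of one another and of $(X,N)$. Put $W=X\cap V\cap G$ and $g_i=\oP(i\in X\mid Z)$.

Let $h$ be the binary entropy function. From $-(1-y)\ln(1-y)\leqslant y$ and $\ln(1-\delta)\leqslant-\delta$ it follows that $h(\delta g)-gh(\delta)\leqslant\delta g(\delta-\ln g)$. By subadditivity of entropy, the conditional mutual information satisfies
\begin{equation}\label{eq:InfoUpper}
\mathrm{I}(X;W\mid Z)\leqslant\oE\sum_{i\in G}\bigl(h(\delta g_i)-g_ih(\delta)\bigr)\leqslant\oE\sum_{i\in W}(\delta-\ln g_i).
\end{equation}

For the lower bound, apply~\eqref{eq:DV} to the distributions of $X$ given $(W,Z)$ and given $Z$. Take $f(S)=-(m-1)w(S)$ if $S\supseteq W$, and $f(S)=-\infty$ otherwise. By~\eqref{eq:Joint},
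$$\sum_{S\supseteq W}\oP(X=S\mid Z)\,e^{-(m-1)w(S)}=\frac{Z^W}{\lambda^W}\,\frac{L_W(Z)}{L(Z)},$$
so that
\begin{equation}\label{eq:InfoLower}
\mathrm{I}(X;W\mid Z)\geqslant-(m-1)\bar w+\oE\sum_{i\in W}\ln\frac{\lambda_i}{Z_i}-\oE\ln L_W(Z)+K.
\end{equation}
Combine~\eqref{eq:InfoUpper} and~\eqref{eq:InfoLower}, use $K\geqslant0$, and subtract $\oE|W|\ln\gamma$ from both sides. The result is
\begin{equation}\label{eq:Combined}
\delta\oE\sum_{i\in X}\ln_+\frac{\lambda_i\pi_i}{\gamma e^\delta}\leqslant(m-1)\bar w+\oE\ln\frac{L_W(Z)}{\gamma^{|W|}}.
\end{equation}
Finally, $W\subseteq X\cap V$. Jensen's inequality given $(X,V)$ and Lemma~\ref{lem:Moments} bound the last term by
$$\frac1m\oE\ln\sum_{A\subseteq X\cap V}\frac{L_A(Z)^m}{\gamma^{m|A|}}\leqslant\frac1m\oE\ln\left((1+\gamma^{-m})^{|X\cap V|}e^{mw(X)}\right)\leqslant\frac{\delta\ell}{m\gamma^m}+\bar w.$$
Substituting into~\eqref{eq:Combined} and dividing by $\delta$ completes the proof.
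\end{IEEEproof}

We can now recover the factor of two. For later use, we allow a few ratings to receive much lighter padding than the rest.

\begin{lemma}[Leakage]\label{lem:Leakage}
Let $\lambda$ exceed a sufficiently large absolute constant, and partition $I$ into $I'$ and $I''$. Suppose that $\lambda_i=\lambda$ on $I''$, and that
$$\oE\sum_{i\in X\cap I'}\frac1{\lambda_i}\leqslant\frac{\ell}{\lambda\ln\lambda}.$$
Then $K\leqslant\frac{\ell}{2\lambda}\left(1+O(1/\ln\lambda)\right)$.
\end{lemma}

\begin{IEEEproof}
The proof has two steps. We express the derivative of $K$ in terms of the $\pi_i$, and then integrate it with the help of Lemma~\ref{lem:Posterior}.

In $K=\oE\ln L(X+N)$, the parameter $\nu_i$ appears both in the distribution of $N$ and in $L$. Termwise differentiation is legitimate because, locally uniformly in $\nu$, $|\ln L|$ grows at most linearly on the support of $Z$ and its derivative is bounded. With $e_i$ the $i$th unit vector, we obtain
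$$\nu_i\frac{\partial K}{\partial\nu_i}=\nu_i\oE\ln\frac{L(Z+e_i)}{L(Z)}-\oP(i\in X).$$
For $z_i\geqslant1$ we have $\nu_i\Pi(z-e_i)=z_i\Pi(z)$. Since $L$ is affine in $z_i$, \eqref{eq:Joint}~also gives $L(z-e_i)=(1-\pi_i)L(z)$, where $\pi_i$ is evaluated at $z$. After a shift of the summation variable, the first term on the right becomes $-\oE[Z_i(1-\pi_i)\ln(1-\pi_i)]$, with $0\ln0=0$. Recalling that $Z_i\pi_i=\oP(i\in X\mid Z)$, we arrive at
\begin{equation}\label{eq:Derivative}
-\nu_i\frac{\partial K}{\partial\nu_i}=\oE[X_i\,\psi(\pi_i)],\qquad
\psi(\pi)=1+\frac{1-\pi}{\pi}\ln(1-\pi)=\sum_{j\geqslant1}\frac{\pi^j}{j(j+1)}.
\end{equation}
Note that $\psi(\pi)\leqslant\pi(1+\pi)/2\leqslant1$.

Let $K(s)$ be the divergence when the padding factor on $I''$ is changed to $s\in[\lambda,\lambda\ln\lambda]$. Throughout this interval $\bar w\leqslant2\ell/s$, and
$$-sK'(s)=\oE\sum_{i\in X\cap I''}\psi(\pi_i).$$
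We split this sum according to whether $\pi_i$ exceeds $s^{-1/4}$.

First apply Lemma~\ref{lem:Posterior} with $m=2$, $\gamma=s^{1/2}$ and $\delta=1$. Its right-hand side is at most $5\ell/s$, and each $i\in X\cap I''$ with $\pi_i>s^{-1/4}$ contributes at least $\frac14\ln s-1$ to its left-hand side. The expected number of such slots is therefore $O(\ell/(s\ln s))$, and so is their contribution to $-sK'(s)$.

Next apply the lemma with $m=\lceil\ln^2s\rceil$, $\delta=1/\ln s$ and $\gamma=e^\delta$, so that $\gamma^m\geqslant s$. Writing $\pi_*=e^{2\delta}/s$, we get
$$\oE\sum_{i\in X\cap I''}\ln_+\frac{\pi_i}{\pi_*}=O\left(\frac{\ell\ln^3s}{s}\right).$$
Since $\pi\leqslant\pi_*+\pi\ln_+(\pi/\pi_*)$, the expected sum of those $\pi_i$ that do not exceed $s^{-1/4}$ is at most
$$\pi_*\ell+O\left(\frac{\ell\ln^3s}{s^{5/4}}\right)=\frac\ell s\left(1+O\left(\frac1{\ln s}\right)\right).$$
For these slots $\psi(\pi_i)\leqslant\pi_i(1+s^{-1/4})/2$. Altogether,
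$$-K'(s)\leqslant\frac{\ell}{2s^2}\left(1+O\left(\frac1{\ln\lambda}\right)\right).$$
It remains to integrate over $[\lambda,\lambda\ln\lambda]$, and to note that $K(\lambda\ln\lambda)\leqslant2\ell/(\lambda\ln\lambda)$ by Lemma~\ref{lem:Moments}.
\end{IEEEproof}

\subsection{Achievability}
\noindent
Our mechanism suppresses a rating only when the padded past makes it too predictable. The following theorem shows, in effect, that each such rating accounts for about $\ln\lambda$ nats of the leakage bounded in Lemma~\ref{lem:Leakage}.

\begin{theorem}[Achievability]\label{thm:Upper}
Let $\Lambda/\kappa$ exceed a sufficiently large absolute constant, and let $\lambda\geqslant e$ solve $\kappa\lambda(1+1/\ln\lambda)=\Lambda$. For every $\kappa$-spread profile satisfying~\eqref{eq:Activity}, the mechanism of Sec.~\ref{sec:Mechanism} with $\nu=\lambda\kappa p$ has
$$\sigma\leqslant\frac{1}{2\lambda\ln\lambda}\left(1-\frac1\kappa+O\left(\frac{\ln\ln\lambda}{\ln\lambda}\right)\right).$$
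\end{theorem}

\begin{IEEEproof}
Put $\eta=1/\ln\lambda$ and $u=\kappa p$, so that $t_i=(1+\eta)\nu_i$. Define
$$B=\{i:a_i>\eta\nu_i\},\qquad b=\oE|X\cap B|.$$
The event $i\in B$ is determined by $Z_1,\dots,Z_{i-1}$, so $b=\oE a(B)$. By~\eqref{eq:Zeta} and~\eqref{eq:Loss}, nothing is suppressed outside $B$. Hence
\begin{equation}\label{eq:B}
\sigma\ell\leqslant b,\qquad\oE\nu(B)\leqslant\frac b\eta,\qquad\oE Z(B)=b+\oE\nu(B)\leqslant\frac{2b}\eta .
\end{equation}
We bound $b$ in three steps. First we show that most of $X\cap B$ lies in a small set $U$ that does not depend on the padding. Then we pad $U$ lightly and bound the additional leakage from above. Lastly, we bound it from below in terms of $b$.

\emph{Step 1.} Write $N=N^1+N^2$, where $N^1$ and $N^2$ are Poisson vectors of mean $\nu/2$, independent of each other and of $X$. For $j=1,2$, let $Z^j=X+N^j$, let $a^j_i=\oP(X_i=1\mid Z^j_1,\dots,Z^j_{i-1})$, and let $B^j=\{i:a_i^j>\eta^2\nu_i\}$. On $B^j$ we have $a_i^j/(\nu_i+a_i^j)\geqslant\eta^2/2$. Thus \eqref{eq:Chain}, applied with padding factor $\lambda/2$, gives
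\begin{equation}\label{eq:Half}
\oE|X\cap B^j|=\oE a^j(B^j)\leqslant\frac{4\ell}{\eta^2\lambda}.
\end{equation}
The event $i\in B\setminus B^j$ is determined by $Z^j_1,\dots,Z^j_{i-1}$ and $N^{3-j}$, and the latter is independent of $(X,N^j)$. Therefore
\begin{equation}\label{eq:Tower}
\oE|(X\cap B)\setminus B^j|=\oE a^j(B\setminus B^j)\leqslant\eta^2\oE\nu(B)\leqslant\eta b.
\end{equation}
Now let $\alpha_i=\oP(i\in B^1\mid X)$ and $U=\{i\in X:\alpha_i\geqslant\eta^4\}$. The set $U$ is a function of $X$ alone. Given $X$, the sets $B^1$ and $B^2$ are independent and identically distributed. Hence \eqref{eq:Half} implies
$$\oE|U|\leqslant\frac{4\ell}{\eta^6\lambda},\qquad
\oE|(X\cap B^1\cap B^2)\setminus U|=\oE\sum_{i\in X\setminus U}\alpha_i^2\leqslant\frac{4\eta^2\ell}{\lambda}.$$
Together with~\eqref{eq:Tower} for $j=1,2$, this shows that
\begin{equation}\label{eq:U}
\oE|U\cap B|\geqslant(1-2\eta)b-\frac{4\eta^2\ell}{\lambda}.
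\end{equation}

\emph{Step 2.} Let $\mu=4\eta^{-7}$. Split the padding anew as $N=N'+N''$, with independent Poisson parts of means $\mu u$ and $(\lambda-\mu)u$, and put
$$Z'=U+N',\qquad Z''=(X\setminus U)+N''.$$
Then $Z=Z'+Z''$. Moreover, $(Z',Z'')$ is the padded stream of a random set on two copies of the slots, consisting of $U$ in the first copy and $X\setminus U$ in the second. This set has mean size $\ell$. It never contains both copies of a slot, so it satisfies the hypothesis of our lemmas with the vector $u$ on each copy. Since $\oE|U|/\mu\leqslant\ell/(\lambda\ln\lambda)$, Lemma~\ref{lem:Leakage} applies with $\lambda-\mu$ in place of $\lambda$. The divergence $\tilde K$ of $(Z',Z'')$ from $(N',N'')$ is therefore at most $\frac{\ell}{2\lambda}(1+O(\eta))$.

On the other hand, $\sum_iN_i$ is Poisson with mean $\lambda\kappa\ell$, and the mean of $\sum_iZ_i$ is larger by $\ell$. Data processing and~\eqref{eq:Shift} give $K\geqslant\ell/(2\lambda\kappa+1)$. Consequently,
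\begin{equation}\label{eq:Budget}
\tilde K-K\leqslant\frac{\ell}{2\lambda}\left(1-\frac1\kappa+O(\eta)\right).
\end{equation}

\emph{Step 3.} Given their sum $N$, the vectors $N'$ and $N''$ are obtained by binomial splitting. By the chain rule, $\tilde K-K$ is thus the mean divergence of the distribution of $Z'$ given $Z$ from a product of binomial distributions with parameters $Z_i$ and $\mu/\lambda$. As $B$ is a function of $Z$, we may apply~\eqref{eq:DV} with
$$f=\vartheta Z'(B),\qquad\vartheta=\ln\frac{\eta\lambda}{\mu}=\ln\lambda-O(\ln\ln\lambda).$$
Using $Z'(B)\geqslant|U\cap B|$, then \eqref{eq:B} and~\eqref{eq:U}, and finally $0<\vartheta\leqslant1/\eta$, we find
$$\tilde K-K\geqslant\vartheta\oE|U\cap B|-\frac{\mu e^\vartheta}{\lambda}\oE Z(B)\geqslant(\vartheta-4)\,b-\frac{4\eta\ell}{\lambda}.$$
Comparison with~\eqref{eq:Budget} gives the stated bound on $b/\ell$, and hence on $\sigma$.
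\end{IEEEproof}

\subsection{Converse}
\label{sec:Converse}
\noindent
We now describe a user whose ratings look typical for a long time, after which a single rating discloses the taste behind them. Fix $\kappa>1$, $\theta\in(0,1]$ and $c\geqslant\theta$, and put $\beta=1/\kappa$. Given $J>0$ and a large integer $M$, let $p_0=J/M$. The user's \emph{taste} $\Xi\in\{0,1\}^M$ has independent coordinates of mean $\beta$. The slots come in three consecutive blocks.
\begin{enumerate}
\item There are $M$ \emph{ordinary} slots, with $p_i=p_0$. Given $\Xi$, they are rated independently with probabilities $\kappa p_0\Xi_i$.
\item There is one \emph{signature} slot for each $\xi\in\{0,1\}^M$, with $p_\xi=c\oP(\Xi=\xi)$. An independent coin decides, with probability $\theta$, that the slot indexed by $\Xi$ is rated. No other signature slot is rated.
\item If $c>\theta$, there are $M$ \emph{balancing} slots, with $p_i=(c-\theta)/((\kappa-1)M)$. They are rated with probabilities $\kappa p_i$, independently of everything else.
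\end{enumerate}
The last block only serves to enforce~\eqref{eq:Activity}, both sides of which equal $J+c+(c-\theta)/(\kappa-1)$. Conditioning on $\Xi$ shows that the profile is $\kappa$-spread. The next theorem holds even if privacy is only approximate.

\begin{theorem}[Converse]\label{thm:Lower}
Fix $\kappa,\theta,c$ as above, $\epsilon\in(0,1)$ and $\tau\geqslant0$. Consider the preceding user with
$$J=\frac{2\Lambda\ln\Lambda}{(1-\epsilon)^3(\kappa-1)},\qquad M=\lceil\Lambda^2J\rceil.$$
As $\Lambda\to\infty$, every online mechanism whose output is within total variation distance $\tau$ of the cover has
$$\sigma\geqslant(\theta-\tau-o(1))\,(1-\epsilon)^3\,\frac{\kappa-1}{2\Lambda\ln\Lambda},$$
uniformly over the mechanisms.
\end{theorem}

\begin{IEEEproof}
We exhibit a test that rarely fires on the cover, but almost always fires when the genuine signature is released. For large $\Lambda$ we have $\Lambda p_i\leqslant1$ in every slot, and we may assume that $\sigma\leqslant1/\Lambda$. Let $X^\circ$ and $Y^\circ$ be the ordinary parts of $X$ and $Y$. Define the score of a signature, and a threshold, by
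$$F(\xi)=\sum_{i\in Y^\circ}(\xi_i-\beta),\qquad F_*=(1-\epsilon)(1-\beta)J.$$
Let $\mathcal E$ be the event that either $|Y^\circ|>2\Lambda J$, or $Y$ contains a signature slot $\xi$ with $F(\xi)\geqslant F_*$. This event depends on $Y$ only.

Suppose first that $Y$ is distributed as the cover. Then $|Y^\circ|$ is binomial with mean $\Lambda J$, so the first alternative has probability $o(1)$. The signature slots of $Y$ are independent of $Y^\circ$. The second alternative thus has probability at most $\Lambda c\oP(F(\tilde\Xi)\geqslant F_*)$, where $\tilde\Xi$ is distributed as $\Xi$ and independent of $Y^\circ$. For $s>0$ we have $\oE e^{s(\tilde\Xi_i-\beta)}\leqslant1+\frac12s^2e^s\beta(1-\beta)$, and therefore
$$\oE e^{sF(\tilde\Xi)}\leqslant\exp\left(\tfrac12\Lambda Js^2e^s\beta(1-\beta)\right).$$
Choose $s=(1-\epsilon)\kappa/\Lambda$. Then $\Lambda Js\beta(1-\beta)=F_*$ and $sF_*=2\ln\Lambda/(1-\epsilon)$. By Markov's inequality,
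$$\oP(F(\tilde\Xi)\geqslant F_*)\leqslant\Lambda^{-(2-e^s)/(1-\epsilon)}=o(1/\Lambda).$$
Hence $\mathcal E$ has probability $o(1)$ under the cover, and at most $\tau+o(1)$ under the mechanism.

We turn to the score of the true taste. Since the mechanism is online, $Y^\circ$ and $\Xi$ are conditionally independent given $X^\circ$. Given $(X^\circ,Y^\circ)$, the coordinates of $\Xi$ are thus independent. They equal $1$ on $X^\circ$, and elsewhere have mean $(\beta-p_0)/(1-p_0)\geqslant\beta-p_0$. It follows that $F(\Xi)$ has conditional variance at most $|Y^\circ|/4$, and conditional mean at least
$$(1-\beta)|X^\circ\cap Y^\circ|-p_0|Y^\circ|.$$
Now $|X^\circ|$ is binomial with mean $J$, and $\oE|X^\circ\setminus Y^\circ|\leqslant\ell/\Lambda=o(J)$. So $|X^\circ\cap Y^\circ|\geqslant(1-\epsilon/2)J$ with probability $1-o(1)$. Suppose that this holds and that $|Y^\circ|\leqslant2\Lambda J$. As $p_0\leqslant\Lambda^{-2}$, for large $\Lambda$ the conditional mean exceeds $F_*$ by at least $\epsilon(1-\beta)J/4$, while the conditional variance is at most $\Lambda J/2=o(J^2)$. Chebyshev's inequality gives
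$$\oP\left(|Y^\circ|\leqslant2\Lambda J,\ F(\Xi)<F_*\right)=o(1).$$

If the slot indexed by $\Xi$ belongs to $Y$, then either this last event or $\mathcal E$ occurs. The genuine signature is therefore released with probability at most $\tau+o(1)$, although it is rated with probability $\theta$. Hence $\sigma\ell\geqslant\theta-\tau-o(1)$, and the claim follows from $\ell=(1+o(1))J$.
\end{IEEEproof}

Causality was used only once in this proof. The bound thus applies equally to a mechanism that works in batches, provided that it commits to the ordinary slots before it sees the signature slots. Our main result is now immediate.

\begin{theorem}[Critical Suppression Rate]\label{thm:Main}
For every fixed $\kappa\geqslant1$,
$$\lim_{\Lambda\to\infty}\ \scrit(\Lambda,\kappa)\,\Lambda\ln\Lambda=\frac{\kappa-1}{2}.$$
\end{theorem}

\begin{IEEEproof}
In Theorem~\ref{thm:Upper} we have $\lambda\ln\lambda=(1+o(1))\Lambda\ln\Lambda/\kappa$. With Proposition~\ref{prop:Privacy}~(i), this bounds the limit superior by $(\kappa-1)/2$, and settles the case $\kappa=1$. For $\kappa>1$, apply Theorem~\ref{thm:Lower} with $\theta=c=1$ and $\tau=0$, and let $\epsilon\to0$.
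\end{IEEEproof}

The formula has a simple reading. In the worst case, each ordinary rating leaks $(\kappa-1)/(2\Lambda)$ nats about the taste through its $\Lambda$ or so dummies. An online mechanism cannot cancel this leak, because it does not yet know the taste. Once $\ln\Lambda$ nats have accumulated, the true signature stands out from its own dummies and has to be withheld.

\subsection{Pure Strategies}
\noindent
For independent ratings, forgery alone achieves perfect privacy at rate $\kappa-1$, whether or not the history is known in advance. Our last result shows that, with correlations, the whole cost found in Theorem~\ref{thm:Main} can be due to causality.

\begin{corollary}[Pure Forgery]\label{cor:Pure}
Fix $\kappa>1$. Theorem~\ref{thm:Main} remains true if the supremum in~\eqref{eq:Crit} is restricted to profiles for which some mechanism, not necessarily online, is perfectly private at level $\kappa$ with $\rho=\kappa-1$ and $\sigma=0$.
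\end{corollary}

\begin{IEEEproof}
Only the lower bound needs proof. Take the user of Theorem~\ref{thm:Lower} with $\theta=1-\epsilon$ and $c=\theta/\epsilon$, and examine the slots in reverse order. Given the slots already examined, a balancing slot is rated with probability $\kappa p_i$. A signature slot $\xi$ is rated with probability at most $\theta\oP(\Xi=\xi)/(1-\theta)=p_\xi$, and an ordinary slot with probability at most $\kappa p_0$. By Proposition~\ref{prop:Privacy}~(i), our mechanism run in this order with $\nu=0$ is perfectly private at level $\kappa$ and suppresses nothing. The user thus belongs to the restricted class. It remains to apply Theorem~\ref{thm:Lower} with $\tau=0$ and let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Numerical Example}
\noindent
We close by illustrating why the padding matters. Take the user of Sec.~\ref{sec:Converse} with $\theta=c=1$, keep $J$ fixed, and let $M\to\infty$. Here $q=p$, so a histogram reveals no privacy risk whatsoever.

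Suppose that we omit the padding, setting $\nu=0$. The number $j$ of ordinary ratings is asymptotically Poisson with mean $J$. They multiply the probability of the true taste by
$$\kappa^j\,\frac{(1-\kappa p_0)^{|\Xi|-j}}{(1-p_0)^{M-j}},$$
and the fraction tends to $1$ in probability. Passing over empty signature slots only increases that probability further. In the limit, the signature is therefore suppressed with probability at least $\oE(1-\Lambda\kappa^{-j})_+$. The choice $J=2\ln\Lambda/\ln\kappa$ shows that the worst-case suppression rate without padding is at least of order $1/\ln\Lambda$.

For instance, let $\kappa=2$, $J=20$ and $\Lambda=1000$. Then $\oP(j\geqslant14)\simeq0.934$ and $1-1000/2^{14}\simeq0.939$. Since $\ell=21$, correction alone suppresses more than $4\%$ of the ratings. With padding, Proposition~\ref{prop:Privacy}~(ii) guarantees at most $0.4\%$, for this and every other $2$-spread user. The released stream has the same distribution in both cases.

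\section{Conclusion}
\label{sec:Conclusion}
\noindent
Forgery and suppression can hide a spread profile from every statistical test, in real time, however its ratings are correlated. At high forgery rates, the worst-case price is a suppression rate of $(\kappa-1+o(1))/(2\rho\ln\rho)$, and blind padding followed by correction attains it. The quantity $\kappa-1$, which is the critical rate of pure forgery for histograms, thus reappears as the coefficient of a cost that never vanishes.

The result has several limits. It is a worst-case statement, and particular users may do much better. Our error term decays slowly, so at moderate rates the usable guarantee is $\sigma\leqslant2\kappa/\Lambda$, and the exact curve there remains open. The mechanism must know the profile, and it is efficient only when the prediction step is. Finally, the constant pertains to a cover of independent ratings. We do not know the best constant when the cover may itself be correlated.

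\begin{thebibliography}{99}

\bibitem{PRF} J.~Parra-Arnau, D.~Rebollo-Monedero, and J.~Forn\'e, ``Optimal forgery and suppression of ratings for privacy enhancement in recommendation systems,'' arXiv:1302.2501, 2013.

\bibitem{NS} A.~Narayanan and V.~Shmatikov, ``Robust de-anonymization of large sparse datasets,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2008.

\bibitem{RF} D.~Rebollo-Monedero and J.~Forn\'e, ``Optimized query forgery for private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{BTD} E.~Balsa, C.~Troncoso, and C.~Diaz, ``OB-PWS: Obfuscation-based private web search,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2012.

\bibitem{Sal} S.~Salamatian \emph{et al.}, ``Managing your private and public data: Bringing down inference attacks against your privacy,'' arXiv:1408.3698, 2014.

\bibitem{Tak} N.~Takbiri, A.~Houmansadr, D.~L. Goeckel, and H.~Pishro-Nik, ``Matching anonymized and obfuscated time series to users' profiles,'' arXiv:1710.00197, 2017.

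\bibitem{Tal} M.~Talagrand, ``Are many small sets explicitly small?'' in \emph{Proc. ACM Symp. Theory of Computing}, 2010.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, no.~2, 2021.

\bibitem{Li} C.~Li, ``On $p$-spread measures,'' arXiv:2609.08967, 2026.

\bibitem{FW} X.~Fang and T.~Wang, ``A note on a result of Chen Li: The thinning problem via the kernel method,'' arXiv:2609.18458, 2026.

\bibitem{PT} J.~Park and M.~Talagrand, ``AI's solution of Conjecture 9.1,'' arXiv:2609.33644, 2026.

\bibitem{BBLZ} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko, ``Causal transport in discrete time and applications,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

\bibitem{LS} T.~M. Liggett and J.~E. Steif, ``Stochastic domination: The contact process, Ising models and FKG measures,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, no.~2, 2006.

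\bibitem{CSV} R.~A. Clements, F.~P. Schoenberg, and A.~Veen, ``Evaluation of space-time point process models using super-thinning,'' \emph{Environmetrics}, vol.~23, no.~7, 2012.

\bibitem{LSS} T.~M. Liggett, R.~H. Schonmann, and A.~M. Stacey, ``Domination by product measures,'' \emph{Ann. Probab.}, vol.~25, no.~1, 1997.

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and conditional mean estimation in Poisson channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\end{thebibliography}

\end{document}
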